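# Learning the Noise from the Adversary: The Game of Coding with an Unknown Honest-Noise Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the game of coding, a data collector (DC) accepts the reports of untrusted nodes when they agree within a threshold, and a rational adversary weighs acceptance against the error it causes. Existing methods learn the best threshold without knowing the adversary's utility, but they need the exact distribution of the honest noise. The DC never observes this noise, because it has no ground truth.

We remove this requirement for the two-node game with the averaging estimator, bounded symmetric noise, and a fixed myopic adversary. Policies that announce their threshold can be forced to incur linear regret, even when the adversary's utility is known. In contrast, one explicit random threshold makes every rational adversary add noise of constant magnitude, so that the gap between the reports is an exact shifted sample of the honest noise. This requires only a known lower bound on the noise mass near the edge of its support. Under Lipschitz and zooming-dimension assumptions, we obtain regret $\tilde O(T^{2/3}+T^{(d_z+1)/(d_z+2)})$, where $d_z$ is the zooming dimension. We prove that the exponent $2/3$ is optimal for $d_z\le1$ among policies using bounded random thresholds. For adversaries whose acceptance probability stays bounded away from zero, the upper bound extends to $\mathbb R^k$ with a factor $k^{1/3}$ in the first term.

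## I. Introduction

Error-correcting codes protect a computation only when honest nodes hold a sufficient majority, which a permissionless platform cannot ensure. Such a platform does, however, pay for accepted work, so a dishonest node has a reason to keep the system running. The game of coding of Akbari Nodehi, Cadambe, and Maddah-Ali [1], [2] uses this incentive in place of an honest majority.

In the basic game, a data collector (DC) wants to estimate $\mathbf u$. An honest node reports $\mathbf u+\mathbf n$, where $\mathbf n$ is bounded and symmetric, and an adversarial node reports $\mathbf u+\mathbf n_a$. The DC commits to a threshold $\eta$ and accepts if the reports differ by at most $\eta$. The adversary then chooses the law of $\mathbf n_a$. Both players favor acceptance, and they have opposite interests in the error. A vector version is solved in [3].

Two works treat a DC that does not know the adversary's utility. The first finds a near-optimal threshold after an exploration phase [4]. The second, by Akbari Nodehi, Parsa Moradi, and Maddah-Ali [5], is our starting point. It adapts the zooming algorithm [6] and obtains cumulative regret $\tilde O(T^{(d_z+1)/(d_z+2)})$. Both rely on a curve $c_\eta$ that converts the observable acceptance probability into the unobservable error.

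This curve is computed from the law of $\mathbf n$, which all of these works take as known. That law describes rounding, quantization, or sensing on machines the DC does not control. Measuring it directly requires the ground truth or nodes known to be honest, and the framework is meant for systems that have neither. We therefore ask whether the DC can learn the best threshold when it knows neither the adversary nor the honest noise. To our knowledge, this question has not been studied.

The obstacle is that the DC sees only the difference of two unknown noises. A rational adversary may randomize between two offsets, and its randomness can then be mistaken for honest noise. The statistical side of this ambiguity is known: an equal-weight location mixture of an unknown symmetric density is not identifiable [7], [8]. We show that an adversary's best responses can produce such mixtures at every threshold.

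Our remedy is to remove the adversary's reason to randomize. Mixing offsets pays only where the trade-off between acceptance and error fails to be concave, much as in ironing for auctions [9]. We construct a distribution over thresholds that makes this trade-off strictly concave for all admissible noise laws at once. Random thresholds are mentioned in [1, Remark 3], and randomized rules are studied in strategic classification [10]. Here they serve to identify the noise.

We make four contributions, all for two nodes, the averaging estimator, and a fixed myopic adversary. First, we prove that announced thresholds can suffer linear regret on instances satisfying the regularity assumptions of [5]. Second, under an edge condition on the noise, we give a random threshold against which every best response has constant magnitude. For affine DC utilities such as the one tested in [5], the edge condition already follows from the assumptions made there. Third, under Lipschitz and zooming assumptions, we show that the minimax regret of bounded random thresholds is $\tilde\Theta(T^{2/3})$ for $d_z\le1$. Fourth, we extend the upper bound to vector-valued computations when the adversary keeps its acceptance probability bounded away from zero.

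Sections II and III give the model and preliminaries. Section IV states the results, and Sections V–VIII prove the scalar ones. Appendix A treats vectors, and Appendix B discusses the assumptions.

## II. Problem Formulation

We scale the known noise bound to $\Delta=1$. The honest noise $\mathbf n$ has a symmetric PDF supported in $[-1,1]$, and $\sigma$ denotes the largest point of its support. The adversary knows this PDF. The DC knows neither the PDF nor $\sigma$.

A *rule* $\mu$ is a probability distribution on $[2,\infty)$ with bounded support. One round proceeds as follows.

- The DC commits to $\mu$.
- The adversary observes $\mu$ and chooses the law $g$ of $\mathbf n_a$, which may have atoms and is independent of $(\mathbf u,\mathbf n)$.
- After the reports $\mathbf y_1,\mathbf y_2$ arrive, the DC draws $\boldsymbol\eta\sim\mu$. It accepts if the *gap* $\mathbf d\triangleq|\mathbf y_1-\mathbf y_2|=|\mathbf n_a-\mathbf n|$ is at most $\boldsymbol\eta$, and then outputs $(\mathbf y_1+\mathbf y_2)/2$.

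We call a point mass at $\eta$ an *announced threshold* and denote it by $\eta$. These are the actions of [4], [5]. With $\mathcal A$ the acceptance event, define
$$\mathsf{PA}\triangleq\Pr(\mathcal A),\qquad \mathsf{MSE}\triangleq\tfrac14\,\mathbb E[(\mathbf n_a+\mathbf n)^2\mid\mathcal A].$$

The adversary may use any $g$ with $\mathsf{PA}>0$. To include the endpoint $\mathsf{PA}=0$, we also allow the *boundary action* $|\mathbf n_a|=\eta'+\sigma$, where $\eta'=\max\operatorname{supp}\mu$. It is assigned the limiting error $(\eta'+2\sigma)^2/4$.

The adversary's utility $\mathsf Q_{\mathsf{AD}}(\mathsf{MSE},\mathsf{PA})$ is strictly increasing in both arguments and unknown to the DC. The DC's utility $\mathsf Q_{\mathsf{DC}}$ is non-increasing in $\mathsf{MSE}$ and non-decreasing in $\mathsf{PA}$. Following [5], we assume that best responses exist, that ties are resolved against the DC, and that one such response is fixed for each rule. The myopic adversary plays this response, with fresh randomness, whenever the rule is used.

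Let $\mathsf U(\mu)$ be the resulting utility of the DC, and let $\alpha(\eta)$ be the acceptance probability at $\eta$. The DC observes the gap and the acceptance indicator in every round. For $\Lambda_{\mathsf{DC}}=[\eta_{\min},\eta_{\max}]$ with $\eta_{\min}\ge2$, put $\mathsf U^*\triangleq\sup_{\eta\in\Lambda_{\mathsf{DC}}}\mathsf U(\eta)$. The regret of a policy $\pi$ that plays $\mu_1,\dots,\mu_T$ is
$$\mathsf{Reg}_T(\pi)\triangleq\mathbb E\sum_{t=1}^T\big(\mathsf U^*-\mathsf U(\mu_t)\big).$$

## III. Preliminaries

By symmetry, only the law of the *offset* $|\mathbf n_a|$ matters. Define the upper quantile $x(q)\triangleq\sup\{x:\Pr(\mathbf n\ge x)\ge q\}$ for $0<q\le1$, and let $x(q)\triangleq\sigma$ for $q\le0$.

We recall the curve of [1]. At threshold $\eta\ge2$, an offset $z\ge0$ is accepted exactly when $\mathbf n\ge z-\eta$. Among offsets accepted with probability $q$, the quantity $\mathbb E[(z+\mathbf n)^2;\mathcal A]$ is largest at $z=\eta+x(q)$, where it equals
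$$h_\eta(q)\triangleq\int_0^q\big(\eta+x(q)+x(s)\big)^2ds. \tag{1}$$
Mixing offsets gives the concave envelope $h_\eta^*$. Hence the largest error at acceptance probability $\alpha$ is
$$c_\eta(\alpha)=\frac{h^*_\eta(\alpha)}{4\alpha},\qquad c_\eta(0)=\frac{(\eta+2\sigma)^2}{4}. \tag{2}$$
We call a strategy *efficient* if it attains this value. Best responses are efficient, so $\mathsf U(\eta)=F_\eta(\alpha(\eta))$, where $F_\eta(\alpha)\triangleq\mathsf Q_{\mathsf{DC}}(c_\eta(\alpha),\alpha)$.

The noise satisfies the *edge condition* with constant $K\ge2$ if
$$\Pr(\mathbf n\ge\sigma-s)\ge s/K\qquad\text{for }0\le s\le2. \tag{3}$$
The density may be discontinuous, unbounded, multimodal, or zero on interior intervals.

**Lemma 1.** *Assume (3) and $2\le\eta\le\eta_{\max}$. Put $B=\eta_{\max}+2$ and $C_1=16B^2K$. Let $D(q)=q(\eta+2\sigma)^2-h_\eta(q)$, with convex envelope $D_*$. The slopes of $D_*$ at $q$ lie in $[0,C_1q]$, and $c_\eta$ is $C_1$-Lipschitz and strictly decreasing. As a function of $\eta\in[2,\infty)$, $c_\eta(\alpha)$ is continuous, strictly increasing, and unbounded.*

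*Proof.* By (3) and symmetry, $\sigma-Kq\le x(q)\le-\sigma+K(1-q)$. Substituting into (1) gives
$$0\le D(q)\le4BKq^2,\qquad D(1)-D(q)\le(B^2+2BK)(1-q).$$
For $0<q\le1/2$, the slope of $D_*$ is at most $D_*(2q)/q\le16BKq$. By the second inequality, all its slopes are at most $B^2+2BK$. This proves the slope bound. The Lipschitz bound follows from $4c_\eta(\alpha)=(\eta+2\sigma)^2-D_*(\alpha)/\alpha$.

Replacing $x(q)$ by $\sigma$ in (1) yields a convex minorant of $D$, and hence
$$D_*(q)\ge4\int_0^q(\sigma-x(s))\,ds>0\qquad(q>0). \tag{4}$$
Thus $D_*(\alpha)/\alpha$ is positive, non-decreasing, and tends to $0$ as $\alpha\to0$. If it were constant on an interval, convexity would make it constant down to $0$, which is impossible.

Finally, $t^2q\le h_{\eta+t}(q)-h_\eta(q)\le(2t(\eta+2)+t^2)q$ for $t\ge0$. This gives the claims about $\eta$. ∎

## IV. Main Results

Let $\Gamma(\eta)\triangleq\mathsf U^*-\mathsf U(\eta)$. We use the following assumptions. A1, A2, and A4 are those of [5], and Appendix B compares A3 with its counterpart there.

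**A1.** $0\le\mathsf U(\eta)\le1$ on $\Lambda_{\mathsf{DC}}$.

**A2.** A known metric $\mathcal D\le1$ on $\Lambda_{\mathsf{DC}}$ satisfies $|\mathsf U(\eta)-\mathsf U(\eta')|\le\mathcal D(\eta,\eta')$.

**A3.** $\mathsf Q_{\mathsf{DC}}$ is $\ell$-Lipschitz in each argument, and (3) holds with a known $K$.

**A4.** For each $r\in(0,1]$, at most $C_zr^{-d_z}$ sets of $\mathcal D$-diameter at most $r/8$ suffice to cover $\Lambda_r\triangleq\{\eta\in\Lambda_{\mathsf{DC}}:r/2<\Gamma(\eta)\le r\}$.

Our first result shows that announced thresholds do not suffice.

**Theorem 1.** *Let $\Lambda_{\mathsf{DC}}=[2,3]$ and fix any $\bar\eta\ge3$. There are an affine $\mathsf Q_{\mathsf{DC}}$, a continuous $\mathsf Q_{\mathsf{AD}}$, a metric, and two noise PDFs such that both instances satisfy A1–A4 with $d_z=0$, and every policy using announced thresholds in $[2,\bar\eta]$ has $\mathsf{Reg}_T\ge T/140$ on one of them.*

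The two instances share the same $\mathsf Q_{\mathsf{AD}}$, so knowing it does not help.

We next define the *probe* $\mu_0$. Let $R\triangleq\max\{70,\sqrt{120(15+\ln K)}\}$ and $L\triangleq R+2$. The probe draws its threshold from $[L,L+R]$ according to
$$\Pr(\boldsymbol\eta\ge L+w)=\exp\Big(-\frac{w^2}{R-w}\Big),\qquad0\le w<R. \tag{5}$$

**Theorem 2.** *Suppose that the noise satisfies (3). For every strictly increasing $\mathsf Q_{\mathsf{AD}}$ and every best response to $\mu_0$, there is a constant $z$ with $|\mathbf n_a|=z$ almost surely. The gap then has the law of $z+\mathbf n$.*

Since $\mathbb E\mathbf n=0$, centering the gaps recovers the noise. Algorithm 1 uses them to estimate all the curves $c_\eta$ at once. It then runs the zooming method of [5], [6], with radii enlarged by the estimation error.

**Algorithm 1: Probe and Zoom**

*Input:* $T,K,\ell,\mathcal D,\mathsf Q_{\mathsf{DC}}$.

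1. Set $N_0=\lceil T^{2/3}\ln^{1/3}T\rceil$, $\epsilon=\sqrt{2\ln(4T)/N_0}$, $\gamma=\ell C_1\epsilon$, and $\bar\ell=\max\{1,\ell(1+C_1)\}$.
2. Play $\mu_0$ for $N_0$ rounds and subtract the sample mean from the gaps. Let $\hat x$ be the upper quantile function of the centered sample, equal to its maximum for $q\le0$.
3. Set $\tilde x(q)=\min\{1,\hat x(q-\epsilon)+(K+1)\epsilon\}$. Compute $\tilde c_\eta$ from (1) and (2) with $\tilde x$ in place of $x$, defining $\tilde c_\eta(0)$ by continuity.
4. Start with no active thresholds. For an active $v$, let $N(v)$ be its number of plays and $\hat\alpha(v)$ its empirical acceptance rate, initially $0$. Let $\hat{\mathsf U}(v)$ be $\mathsf Q_{\mathsf{DC}}(\tilde c_v(\hat\alpha(v)),\hat\alpha(v))$ clipped to $[0,1]$, and let
$$\rho(v)=\gamma+\bar\ell\sqrt{8\ln T/(2+N(v))}.$$
5. In each remaining round, activate one point of $\Lambda_{\mathsf{DC}}$ outside all active balls $\{\eta:\mathcal D(\eta,v)\le\rho(v)\}$, if there is one. Then announce an active $v$ maximizing $\hat{\mathsf U}(v)+2\rho(v)$.

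**Theorem 3.** *Under A1–A4, for every $T\ge2$, Algorithm 1 satisfies*
$$\mathsf{Reg}_T=O\Big(T^{2/3}\ln^{1/3}T+(C_z\ln T)^{\frac1{d_z+2}}\,T^{\frac{d_z+1}{d_z+2}}\Big), \tag{6}$$
*where the constant depends only on $\ell$, $K$, and $\eta_{\max}$.*

For $d_z\ge1$, this is the exponent that [5] obtains with known noise. The value $d_z=1$ covers every $\mathsf U$ that is Lipschitz in $\eta$. For $d_z<1$, the first term dominates, and the next theorem shows that it is necessary.

**Theorem 4.** *There are an interval $\Lambda_{\mathsf{DC}}$, a metric, and positive constants $c,\ell,K,C_z$ with the following property. For every sufficiently large $T$, there are two instances with the same affine $\mathsf Q_{\mathsf{DC}}$, satisfying A1–A4 with $d_z=0$, such that every policy using arbitrary rules $\mu_t$ has $\mathsf{Reg}_T\ge cT^{2/3}$ on one of them.*

Thus the minimax regret under A1–A4 is $\tilde\Theta(T^{2/3})$ for $0\le d_z\le1$. With known noise and $d_z=0$, the bound of [5] is $\tilde O(\sqrt T)$. The adversaries in Theorem 4 have discontinuous utilities and use the boundary action.

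Finally, let the reports lie in $\mathbb R^k$, with gaps and errors measured in the Euclidean norm as in [3]. The DC observes $d=\mathbf y_1-\mathbf y_2=(d_1,d_\perp)\in\mathbb R\times\mathbb R^{k-1}$. Here $c_\eta(\alpha)$ is the supremum of $\mathsf{MSE}$ subject to $\mathsf{PA}\ge\alpha$. The *vector probe* accepts with probability
$$\operatorname{sech}\Big(\frac{|d_1|-R_0^2}{R_0}\Big)\exp\Big(-\frac{\|d_\perp\|^2}{2R_0^2}\Big). \tag{7}$$

**Theorem 5.** *There is an absolute constant $R_0$ such that the following holds for every $k$ and every noise with $\|\mathbf n\|\le1$ and $\mathbf n\overset{d}{=}-\mathbf n$.*

*(a) Every best response to the vector probe is supported on a single pair $\{z,-z\}$, with $z_1>1$.*

*(b) Assume A1, A2, and A4, and let $\mathsf Q_{\mathsf{DC}}$ and all $F_\eta$ be $\ell$-Lipschitz. Suppose that the responses to the vector probe and to all $\eta\in\Lambda_{\mathsf{DC}}$ exist and have $\mathsf{PA}\ge\alpha_0$, for a known $\alpha_0>0$. Then a policy that does not know the noise achieves (6) with first term $(k+\ln T)^{1/3}T^{2/3}$. The constant depends only on $\ell$, $\alpha_0$, and $\eta_{\max}$.*

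## V. Proof of Theorem 1

Both lower bounds use *comb* noise. Take a symmetric distribution with masses $p_j>0$ at points $v_1>\dots>v_J$ of spacing $b$, where $v_1<1$. Add an independent uniform variable on $[-\omega,\omega]$, with $\omega$ small.

Write $\tau=\eta-\omega$. The offset $\tau+v_j$ is accepted with probability $q_j=p_1+\dots+p_j$, and
$$W_j\triangleq h_\eta(q_j)=\sum_{i\le j}p_i\big[(\tau+v_j+v_i)^2+\omega^2/3\big].$$
For $j\ge2$, the slope between $(q_{j-1},W_{j-1})$ and $(q_j,W_j)$ is
$$\lambda_j=(\tau+2v_j)^2+\frac{\omega^2}3-\frac b{p_j}\sum_{i<j}p_i(2\tau+2v_j+2v_i+b). \tag{8}$$
Comb noise satisfies (3) with $K=2/p_1$.

**Lemma 2.** *If $\omega$ is small enough in terms of $b$, $v_1$, and a lower bound on the masses, then for all $\eta\ge2$, $h^*_\eta$ agrees on $[q_1,1]$ with the concave envelope of the points $(q_j,W_j)$.*

*Proof.* Put $q_0=0$. On $(q_{j-1},q_j]$, the quantile $x$ is linear with slope $-2\omega/p_j$. Hence $h_\eta'=(\tau+2v_j)^2+O(\omega\eta)$ there. Keeping only the term $i=1$ in (8) gives
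$$\lambda_j\le(\tau+2v_j)^2+\omega^2/3-2bp_1\tau.$$
For small $\omega$ and $j\ge2$, it follows that $h_\eta'>\lambda_j$ on $(q_{j-1},q_j)$. So $h_\eta$ lies below the chord ending at $(q_j,W_j)$. Likewise, $h'_\eta>\max_j\lambda_j$ on $(0,q_1)$. The envelope of the points, extended linearly to $[0,q_1]$, is therefore a concave majorant of $h_\eta$. ∎

Take $b=1/2$ and the following two combs.

- Instance A has masses $(\frac13,\frac13,\frac13)$ at $(\frac12,0,-\frac12)$.
- Instance B has masses $(\frac16,\frac13,\frac13,\frac16)$ at $(\frac34,\frac14,-\frac14,-\frac34)$.

The noise of B is the noise of A plus an independent fair choice of $\pm\frac14$.

After subtracting $\tau^2+\omega^2/3$, the slopes (8) are $(-\tau-\frac34,\,-4\tau+1)$ in A and $(\frac\tau2-\frac38,\,-\frac{5\tau}2-\frac38,\,-8\tau+4)$ in B. Both sequences decrease strictly for $\tau\ge1$. By Lemma 2, the following strategies are efficient, where $e\triangleq4\,\mathsf{MSE}-\omega^2/3$.

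| Instance | $\mathsf{PA}$ | Offset | $e$ |
|---|---|---|---|
| A | $1/2$ | $\tau+\frac12$ or $\tau$, equally likely | $\tau^2+\tau+\frac5{12}$ |
| B | $1/2$ | $\tau+\frac14$ | $\tau^2+\frac43\tau+\frac12$ |
| A | $5/6$ | $\tau$ or $\tau-\frac12$, equally likely | $\tau^2-\frac25\tau+\frac3{10}$ |
| B | $5/6$ | $\tau-\frac14$ | $\tau^2-\frac15\tau+\frac3{20}$ |

At each of the two acceptance levels, the gap has the same law in A and B. The term $\pm\frac14$ comes from the adversary in A and from the honest node in B.

We now give one utility that selects these strategies. Let $\chi(t)=\min\{St,t/S\}$, let $\beta=\frac32(\frac{11}4)^2-\frac{31}6$, and set
$$\mathsf Q_{\mathsf{AD}}=\max\Big\{e+\chi\big(\mathsf{PA}-\tfrac12\big),\ \tfrac52e-\beta+\chi\big(\mathsf{PA}-\tfrac56\big)\Big\}.$$
This function is continuous and strictly increasing.

By Lemma 1, the slopes of $c_\eta$ are bounded uniformly over $\eta\in[2,\bar\eta]$. On $[\frac12,1]$ they are also bounded away from zero. Indeed, each piece of $c_\eta$ there has the form $\lambda_j/4+C_j/\alpha$, with $C_j$ positive and continuous in $\eta$. For large $S$, the two branches of $\mathsf Q_{\mathsf{AD}}$ are therefore maximized along the curve exactly at $\mathsf{PA}=\frac12$ and $\mathsf{PA}=\frac56$, respectively.

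The second maximum minus the first equals
$$\tfrac32\tau^2-2\tau+\tfrac13-\beta\ \text{ in A},\qquad\tfrac32\tau^2-\tfrac{11}6\tau-\tfrac18-\beta\ \text{ in B}.$$
Both expressions increase and vanish at $\tau=11/4$. Put $\eta_0=11/4+\omega$. In both instances, the adversary uses level $\frac12$ for $\eta\le\eta_0$ and level $\frac56$ for $\eta>\eta_0$. Fix the tabulated strategies as its responses. Then the entire history has the same law in A and B.

Let $\mathsf Q_{\mathsf{DC}}=(12+\mathsf{PA}/2-4\,\mathsf{MSE})/10$. Then A1 holds, and $\mathsf U$ decreases on each side of $\eta_0$, with $0.3\le|\mathsf U'|\le1$ on $[2,3]$. Let $\mathcal D$ be the usual distance between points on the same side, and $1$ otherwise. This gives A2, and A4 with $d_z=0$.

As $\omega\to0$, the suprema of $10\,\mathsf U$ on the left and right sides tend to $(5.833\ldots,5.654\ldots)$ in A and $(5.083\ldots,5.254\ldots)$ in B. For small $\omega$, every $\eta>\eta_0$ thus loses at least $1/70$ in A, and every $\eta\le\eta_0$ loses at least $1/70$ in B. No threshold in $[2,\bar\eta]$ has negative loss. The two regrets sum to at least $T/70$. ∎

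## VI. Proof of Theorem 2

Let $a(w)=\Pr(\boldsymbol\eta\ge L+w)$. For $0<w<R$, write $t=R-w$ and let $r=-a'/a$ be the hazard rate. From (5),
$$a=e^{2R-t-R^2/t},\qquad r=\frac{R^2}{t^2}-1=\frac{w(2R-w)}{t^2},\qquad r'=\frac{2R^2}{t^3}\ge\frac{2r}R. \tag{9}$$
Set $r=r'=0$ for $w\le0$. The threshold density $ar$ is log-concave, since
$$(\ln ar)''=-\frac1{w^2}-\frac1{(2R-w)^2}+\frac2{t^2}-\frac{2R^2}{t^3}<0.$$

For an offset $z\in I\triangleq(L-\sigma,\,L+R+\sigma)$, evaluate these functions at $w=z-L-\mathbf n$. Put $Y=z+\mathbf n\ge R$, and define
$$P(z)=\mathbb E[a],\qquad W(z)=\mathbb E[aY^2],\qquad\langle X\rangle=\mathbb E[aX]/P(z),\qquad\bar r=\langle r\rangle.$$
Both $P$ and $\bar r$ are positive on $I$. Indeed, the values of $\mathbf n$ with $0<w<R$ form an open interval of length $R>2$ that contains $\sigma$ or $-\sigma$. Moreover, $a'$ is Lipschitz, $a''$ has a single jump, and $\mathbf n$ has a density. So $P$ and $W$ are twice continuously differentiable.

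**Lemma 3.** *For every $z\in I$, $\ \langle r^2\rangle\le\frac12\langle r'\rangle+\frac32\bar r^2$.*

*Proof.* Let $w_0=z-L-\sigma$, so that $w_0\le w\le w_0+2$.

Suppose first that $w_0\le2$. Wherever $w>0$, we have $4w^2\le64\le t$, and so $r^2\le4R^2w^2/t^4\le r'/2$. The claim follows.

Now suppose that $w_0>2$. Put $t_0=R-w_0$ and $r_0=r(w_0)$, so that $r\ge r_0$. On $[r_0,3r_0]$ we have $r^2\le4r_0r-3r_0^2$, and the right side stays positive for larger $r$. Hence
$$\langle r^2\rangle\le4r_0\bar r-3r_0^2+E\le\tfrac43\bar r^2+E,\qquad E\triangleq\langle r^2\mathbb 1\{r>3r_0\}\rangle.$$
It suffices to show that $E\le r_0^2/6$.

Since $w\le2w_0$, (9) gives $r/r_0\le2(t_0/t)^2$. Thus $r>3r_0$ implies $t<\frac56t_0$. As $t\ge t_0-2$, we have $E=0$ unless $t_0<12$.

Let $t_0<12$. The function $t^{-4}e^{-R^2/t}$ increases on $(0,12)$. On the event $r>3r_0$, therefore,
$$ar^2\le e^{2R}(1.2R/t_0)^4e^{-1.2R^2/t_0}.$$
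By (3), the event $t\ge\frac{10}{11}t_0$ has probability at least $t_0/(11K)$, so
$$P(z)\ge\frac{t_0}{11K}\,e^{2R-12-1.1R^2/t_0}.$$
Also $r_0^2\ge0.94(R/t_0)^4$, because $R\ge70$. Together these bounds give
$$\frac E{r_0^2}\le\frac{25K}{t_0}e^{12-R^2/(10t_0)}\le\frac{25K}{12}e^{12-R^2/120}\le\frac{25}{12}e^{-3}<\frac16 .$$
The second inequality uses monotonicity in $t_0\in(0,12]$. ∎

**Lemma 4.** *The function $\lambda(z)\triangleq W'(z)/P'(z)$ is strictly increasing on $I$.*

*Proof.* We have $P'=-P\bar r$ and $W'=P(2\langle Y\rangle-\langle rY^2\rangle)$. Therefore
$$\lambda=\frac{\langle rY^2\rangle}{\bar r}-\frac{2\langle Y\rangle}{\bar r}.$$

The first term is the mean of $Y^2$ when the law of $\mathbf n$ is weighted by $ar$. Its derivative is $2\langle rY\rangle/\bar r$ plus the covariance of $Y^2$ and $(\ln ar)'$ under this weighted law. Both of these increase with $\mathbf n$, the latter by log-concavity, so their covariance is nonnegative. Since $Y$ ranges over an interval of length at most $2$, the derivative of the first term is at least $2\langle Y\rangle-4$.

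For the second term,
$$\frac{d\langle Y\rangle}{dz}=1-\langle rY\rangle+\bar r\langle Y\rangle\le1+2\bar r,\qquad\frac{d\bar r}{dz}=\langle r'\rangle-\langle r^2\rangle+\bar r^2.$$
Combining these and applying Lemma 3,
$$\begin{aligned}\tfrac12\bar r^2\lambda'&\ge\langle Y\rangle\big(\langle r'\rangle+2\bar r^2-\langle r^2\rangle\big)-\bar r-4\bar r^2\\&\ge\tfrac R2\big(\langle r'\rangle+\bar r^2\big)-\bar r-4\bar r^2\ \ge\ \big(\tfrac R2-4\big)\bar r^2>0.\end{aligned}$$
The third inequality uses (9). ∎

On the closure of $I$, $P$ decreases strictly from $1$ to $0$. Define $H$ on $[0,1]$ by $H(P(z))=W(z)$. By Lemma 4, $H$ is strictly concave.

Offsets $z\ge L+R+\sigma$ give $(P,W)=(0,0)$. Offsets $0\le z<L-\sigma$ give $P=1$ and $W=z^2+\mathbb E\mathbf n^2<H(1)$. Hence a random offset $\mathbf z$ with acceptance probability $\alpha>0$ satisfies
$$\mathbb EW(\mathbf z)\le\mathbb EH(P(\mathbf z))\le H(\alpha).$$
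Equality holds only if $\mathbf z$ almost surely equals the unique point of the closure of $I$ with $P(z)=\alpha$. A best response must attain equality, since otherwise this constant offset gives the same acceptance probability and a larger error. The boundary action is also a constant offset.

In all cases $z>1$. The gap is then $z-\operatorname{sgn}(\mathbf n_a)\,\mathbf n$, which has the law of $z+\mathbf n$. ∎

## VII. Proof of Theorem 3

We may assume that $\epsilon\le1$, since otherwise $T$ is bounded. The next lemma controls the estimated curve even at very small acceptance probabilities.

**Lemma 5.** *With probability at least $1-1/T$, we have $0\le\tilde c_\eta(\alpha)-c_\eta(\alpha)\le C_1\epsilon$ for all $\eta\in\Lambda_{\mathsf{DC}}$ and $\alpha\in[0,1]$.*

*Proof.* By Theorem 2, the gaps are $z+\mathbf n_i$ for independent copies $\mathbf n_i$ of $\mathbf n$. By Hoeffding's inequality, their mean is within $\epsilon$ of $z$ except with probability $2e^{-N_0\epsilon^2/2}$. By the Dvoretzky–Kiefer–Wolfowitz inequality [11], the empirical distribution function of the $\mathbf n_i$ has uniform error below $\epsilon$ except with probability $2e^{-2N_0\epsilon^2}$. These probabilities sum to at most $1/T$.

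Suppose that both events hold, and let $\check x$ be the empirical upper quantile of the $\mathbf n_i$. Then $|\hat x-\check x|\le\epsilon$ and $\check x(q-\epsilon)\le x(q-2\epsilon)$. For $q\ge\epsilon$, we have $\check x(q-\epsilon)\ge x(q)$. For $q<\epsilon$, we have $\check x(q-\epsilon)\ge x(\epsilon)\ge\sigma-K\epsilon$. Hence
$$x(q)\le\tilde x(q)\le x(q-2\epsilon)+(K+2)\epsilon.$$

Let $\tilde h_\eta$ be (1) computed from $\tilde x$. The left inequality gives $\tilde h_\eta\ge h_\eta$, and so $\tilde c_\eta\ge c_\eta$. The right inequality and Lemma 1 give
$$q(\eta+2\sigma)^2-\tilde h_\eta(q)\ \ge\ D\big((q-2\epsilon)_+\big)-4B(K+2)\epsilon q\ \ge\ D_*(q)-4C_1\epsilon q.$$
In the first step we dropped the nonnegative part of the integral over $s<2\epsilon$. The last expression is convex in $q$, so $\tilde h_\eta^*(q)\le h^*_\eta(q)+4C_1\epsilon q$. Dividing by $4q$ finishes the proof. ∎

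The rest is the zooming argument of [6], with the bias $\gamma$ carried along. Apply Hoeffding's inequality with a union bound over at most $T$ active thresholds and $T$ sample sizes. Except with probability $2T^{2-16/3}\le1/T$, at all times,
$$|\hat\alpha(v)-\alpha(v)|\le\sqrt{8\ln T/(2+N(v))}.$$
By Lemma 1, $F_v$ is $\bar\ell$-Lipschitz. With Lemma 5, this gives $|\hat{\mathsf U}(v)-\mathsf U(v)|\le\rho(v)$. The two failure events contribute $O(1)$ regret.

A newly activated threshold has radius at least $1$, so the active balls cover $\Lambda_{\mathsf{DC}}$ whenever a threshold is chosen. If $v$ is played and the ball of $v'$ contains $\eta$, then
$$\mathsf U(v)+3\rho(v)\ge\hat{\mathsf U}(v')+2\rho(v')\ge\mathsf U(v')+\rho(v')\ge\mathsf U(\eta).$$
Thus $\Gamma(v)\le3\rho(v)$ when $v$ is played. One play shrinks $\rho(v)$ by a factor of at most $\sqrt{3/2}$, so $\Gamma(v)\le4\rho(v)$ at all times.

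Consequently, an active $v\in\Lambda_r$ always has $\rho(v)>r/8$. By the activation rule, the active points of $\Lambda_r$ are more than $r/8$ apart. By A4, there are at most $C_zr^{-d_z}$ of them. If $r\ge16\gamma$, then $\rho(v)-\gamma>r/16$, which gives $N(v)\le2048\,\bar\ell^2r^{-2}\ln T$.

For any $r_0\ge16\gamma$, summing over dyadic $r\ge r_0$ bounds the regret of Step 5 by
$$r_0T+O\big(C_z\bar\ell^2r_0^{-d_z-1}\ln T\big).$$
Take $r_0=\max\{16\gamma,(C_z\bar\ell^2\ln T/T)^{1/(d_z+2)}\}$. Each probing round has $\mathsf{MSE}\le(L+R+2)^2/4$ and so costs $O(1)$ by A3. Both $N_0$ and $\gamma T$ are $O(T^{2/3}\ln^{1/3}T)$, which proves (6). ∎

## VIII. Proof of Theorem 4

We construct two nearby instances with two good thresholds, $\eta_1$ and $\eta_2$. Neither threshold reveals anything about the instance, and every other rule has a constant cost. This pattern of costly information also produces the rate $T^{2/3}$ in partial monitoring [12].

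### A. The Noise Laws

Use a comb with $b=1/12$ and $v_j=b(12.5-j)$ for $j=1,\dots,24$. Split the points into six consecutive groups of four. For $\varepsilon\ge0$, a group with parameters $(s,t)$ receives the weights $(s,\ t+\varepsilon s,\ s+\varepsilon t,\ t)$. The six parameter pairs are
$$(1,1),\ (1,\theta),\ (1,\theta'),\ (\theta',1),\ (\theta,1),\ (1,1),$$
and the masses are the normalized weights. Fix $\omega$ so that Lemma 2 applies for all $\theta,\theta'\in[1,3]$ and $\varepsilon\le1$.

This lattice law is that of an independent sum $\xi+\zeta_\varepsilon$. Here $\xi$ has weights $(0,s,t,0)$ in each group, and $\zeta_\varepsilon$ has weights $(1,\varepsilon,1)$ on $(b,0,-b)$. Instance A uses $\zeta_0$. Instance B uses $\zeta_\varepsilon$ for a small $\varepsilon>0$.

By (8), $\lambda_j=\tau^2+2b\tau(25-\kappa_j)$, where
$$\kappa_j=2j+q_{j-1}/p_j+O(1/\tau).$$
The remainder is $1/\tau$ times a smooth function of the weights. At $\varepsilon=0$ and $(\theta,\theta')=(\frac52,\frac43)$, the limits as $\tau\to\infty$ are
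$$(\kappa_2,\dots,\kappa_{10})=(5,\,8,\,11,\,14,\,14,\,21.5,\,19.4,\,29,\,29),\qquad\kappa_j\ge32\ \ (j\ge11). \tag{10}$$
In the same limit, $\partial_\varepsilon(\kappa_5-\kappa_6)=2$ and $\partial_\varepsilon(\kappa_9-\kappa_{10})=65/8$.

Fix a large constant $\tau_1$, let $\tau_2=3\tau_1$, and put $\eta_i=\tau_i+\omega$. At $\varepsilon=0$, choose $\theta$ so that $\kappa_5=\kappa_6$ at $\tau_1$. Then choose $\theta'$ so that $\kappa_9=\kappa_{10}$ at $\tau_2$. These equations are linear in $1/\theta$ and $1/\theta'$, and their solutions tend to $\frac52$ and $\frac43$ as $\tau_1$ grows.

Let $j_1=5$ and $j_2=9$. By (10), in A the points $(q_j,W_j)$ with $j=j_i-1,j_i,j_i+1$ lie on a supporting line at threshold $\eta_i$. In B, for small $\varepsilon$, the positive derivatives put the middle point below the chord of the outer two. That chord is still supporting, because the other inequalities in (10) are strict.

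By Lemma 2, the offset $\tau_i+v_{j_i}+\zeta'$ is therefore efficient at $\eta_i$, where
$$\zeta'\sim\zeta_\varepsilon\text{ in A},\qquad\zeta'\sim\zeta_0\text{ in B}.$$
The two factors have traded places, so the gap has the same law in A and B. In particular, the acceptance probability $\alpha_i$ is the same. It equals $(q_{j_i-1}+q_{j_i+1})/2$ computed in B, so $\alpha_2/\alpha_1$ is close to $146/69$.

### B. The Errors

Let $m_i^{\mathrm A}$ and $m_i^{\mathrm B}$ be the errors of these strategies. For $j=j_i$ and $\mathbf n_a>0$,
$$(\mathbf n_a+\mathbf n)^2=(2\tau_i+2v_j-\mathbf d)^2+4\zeta'(\tau_i+v_j+\mathbf n).$$
The first term contributes equally in A and B. For the second,
$$\mathbb E[\zeta';\mathcal A]=-b\Pr(\zeta'=b)(p_j+p_{j+1}).$$
Let $S$ be the total weight of $\xi$. The last expression is larger in A than in B by exactly $b\varepsilon/(2(2+\varepsilon)S)$. The joint laws of $(\zeta',\mathbf n)$ differ by $O(\varepsilon)$ in total variation. Hence
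$$\delta_i\triangleq m_i^{\mathrm A}-m_i^{\mathrm B}=\frac\varepsilon{\alpha_i}\Big(\frac{b\,\tau_i}{2(2+\varepsilon)S}+O(1)\Big),$$
with $O(1)$ uniform in $\tau_1$. Since $3>146/69$, the difference $\delta_2-\delta_1$ is positive and of order $\varepsilon$ once $\tau_1$ is large.

### C. The Utilities

Let $\Lambda_{\mathsf{DC}}=[\eta_1,\eta_2]$. Choose $\beta$ so that $\beta(\alpha_2-\alpha_1)$ is the average of $m_2-m_1$ over the two instances. Let $\mathsf Q_{\mathsf{DC}}$ be $\beta\,\mathsf{PA}-\mathsf{MSE}$, shifted and scaled by constants so that A1 holds. The first outcome is then better in A and the second in B, each by $\Theta(\varepsilon)$.

Since $m_i=\tau_i^2/4+O(\tau_1)$, the values $\beta\alpha_i-m_i$ are asymptotic to $(8\cdot\frac{69}{77}-1)\tau_1^2/4>0$. Every boundary action has $\beta\,\mathsf{PA}-\mathsf{MSE}<0$, and so costs the DC at least a constant.

In each instance, extend the curves by $c_\eta=c_2+\eta-2$ for $\eta<2$. Let $\iota(m,\alpha)$ be the unique $\eta$ with $c_\eta(\alpha)=m$. By Lemma 1, $\iota$ is well defined and strictly increasing in both arguments. Set
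$$\mathsf Q_{\mathsf{AD}}(m,\alpha)=\iota+\sum_{i=1}^2\Big(2\cdot\mathbb 1\{\iota>\eta_i\}+\mathbb 1\{(m,\alpha)=(m_i,\alpha_i)\}\Big).$$
A larger $\iota$ always gives a larger utility, so $\mathsf Q_{\mathsf{AD}}$ is strictly increasing.

At $\eta_i$, the unique best outcome is $(m_i,\alpha_i)$, and we fix the strategy above as the response. At any other announced threshold, all efficient outcomes tie. Resolving the tie against the DC selects the boundary action.

Now let $\mu$ be a rule that is not a point mass, and let $\eta'=\max\operatorname{supp}\mu$. Consider a strategy with outcome $(m,\alpha)$, where $\alpha>0$, and let $\alpha_\eta$ be its acceptance probability at threshold $\eta$. Then
$$4\alpha m\le\int h^*_\eta(\alpha_\eta)\,d\mu\le\int h^*_{\eta'}(\alpha_\eta)\,d\mu\le h^*_{\eta'}(\alpha).$$
The middle inequality is strict unless $\alpha_\eta=0$ for $\mu$-almost every $\eta<\eta'$. In that case $\alpha<\alpha_{\eta'}$, and so $m\le c_{\eta'}(\alpha_{\eta'})<c_{\eta'}(\alpha)$. Either way, $\iota(m,\alpha)<\eta'$. The boundary action has $\iota=\eta'$ and is therefore the best response.

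Let $\mathcal D(\eta,\eta')=1$ for distinct points of which at least one is $\eta_1$ or $\eta_2$, and $\min\{1,|\eta-\eta'|\}$ otherwise. After scaling $\mathsf Q_{\mathsf{DC}}$ by a constant, A2 holds. Every point other than $\eta_1,\eta_2$ has $\Gamma$ bounded below by a constant, so A4 holds with $d_z=0$. All constants are independent of $\varepsilon$.

### D. The Regret

Let $N$ count the rounds whose rule is neither $\eta_1$ nor $\eta_2$. In such a round, the gap has the law of $\eta'+\sigma-\mathbf n$. The two noise densities have the same support and ratio $1+O(\varepsilon)$. The round thus contributes $O(\varepsilon^2)$ to the Kullback–Leibler divergence, and the other rounds contribute nothing. By the chain rule, the two histories have divergence $O(\varepsilon^2\,\mathbb E_{\mathrm A}N)$.

Set $\varepsilon=T^{-1/3}$. If $\mathbb E_{\mathrm A}N\ge\varepsilon^{-2}$, the regret in A is $\Omega(T^{2/3})$.

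Otherwise the divergence is at most a constant $C$. Let $\mathcal E$ be the event that $\eta_1$ is played at least $T/2$ times. The Bretagnolle–Huber inequality [13, Theorem 14.2] gives $\Pr_{\mathrm A}(\mathcal E^c)+\Pr_{\mathrm B}(\mathcal E)\ge e^{-C}/2$. One of the two regrets is then $\Omega(\varepsilon T)=\Omega(T^{2/3})$. ∎

## Appendix A: Proof of Theorem 5

### A. Best Responses

In this appendix, write $R=R_0$ and $L=R^2$. In this subsection, all implied constants are absolute and $R$ is large.

Let $a$ be the function (7). Put $P(z)=\mathbb E\,a(z-\mathbf n)$, let $\langle\cdot\rangle$ be expectation weighted by $a(z-\mathbf n)$, and put $m(z)=\langle\|z+\mathbf n\|^2\rangle$. Both $P$ and $m$ are even, so we take $z_1\ge0$. Note that $|\sqrt{m(z)}-\|z\||\le1$.

Call $z$ *dominated* if some $z'$ has $P(z')\ge P(z)$ and $m(z')>m(z)$. We first show that undominated points lie in the tube
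$$\mathcal T=\{z:z_1\ge L-5,\ \|z_\perp\|\le4\sqrt R\}.$$
Let $s=\|z_\perp\|$ and $\phi(t)=\ln\cosh(t/R)$, which is $1/R$-Lipschitz. For $t\ge0$,
$$-\ln P(z)\ge\phi\big((|z_1-L|-1)_+\big)+\frac{(s-1)_+^2}{2R^2},\qquad-\ln P\big((L+t)e_1\big)\le\phi(t+1)+\frac1{2R^2}.$$
If $s>4\sqrt R$, take $t=|z_1-L|-2+(s^2-2s)/(2R)$. If $s\le4\sqrt R$ and $z_1<L-5$, take $t=0$. In both cases $P((L+t)e_1)\ge P(z)$ and $L+t>\|z\|+2$, so $z$ is dominated.

Near $\mathcal T$ we have $a=e^{-\psi}$, with $\psi(d)=\phi(d_1-L)+\|d_\perp\|^2/(2R^2)$. Let $\partial$ denote differentiation along any unit vector, and let $z\in\mathcal T$. Since $\|\nabla^2\psi\|\le R^{-2}$, the quantity $\partial\psi(z-\mathbf n)$ stays within $R^{-2}$ of $\partial\psi(z)$. The identity $\operatorname{sech}^2+\tanh^2=1$ gives $\partial^2\psi+(\partial\psi)^2=R^{-2}+O(R^{-5/2})$. Therefore
$$\partial^2\frac1P=\frac{\langle\partial^2\psi+(\partial\psi)^2\rangle-2\operatorname{Var}(\partial\psi)}P\ge\frac1{2R^2P}, \tag{11}$$
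where variances and covariances refer to the weighted law.

For any function $X$ of $\mathbf n$ with $|X|\le1$,
$$\partial\langle X\rangle=-\operatorname{Cov}(X,\partial\psi),\qquad\partial^2\langle X\rangle=\operatorname{Cov}\big(X,(\partial\psi-\langle\partial\psi\rangle)^2-\partial^2\psi\big).$$
Both are $O(R^{-2})$. From $m=\|z\|^2+2z\cdot\langle\mathbf n\rangle+\langle\|\mathbf n\|^2\rangle$, we obtain on $\mathcal T$
$$\partial_1m\ge z_1,\qquad\partial^2m=O(z_1/R^2). \tag{12}$$
Also, $P(z)$ is within constant factors of $e^{-(z_1-L)/R}$ on $\mathcal T$.

Consider a best response with acceptance probability $\alpha$. If $\alpha=\max P$, the response is concentrated on undominated maximizers of $P$. By (11), $\mathcal T$ contains only one maximizer.

If $\alpha<\max P$, the response lies on a supporting line of the convex hull of the points $(P,Pm)$. That is, $Pm\le\lambda P+C$ everywhere, with equality almost surely under the response. Since $m$ is unbounded, $C>0$. The response is thus concentrated on the maximizers of $\Phi=m-C/P$. These are undominated and so lie in $\mathcal T$.

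At a maximizer $z$, we have $\partial_1m=(C/P)\langle\partial_1\psi\rangle\le C/(RP)$. By (12), $C/P(z)\ge Rz_1$.

Suppose that $z\ne z'$ are maximizers with $z_1\le z_1'$. At each point $y$ of the segment between them,
$$C/P(y)=\Omega\big(Rz_1e^{(y_1-z_1)/R}\big)=\Omega(Ry_1).$$
By (11) and (12), $\partial^2\Phi(y)\le O(y_1/R^2)-\Omega(y_1/R)<0$. So $\Phi$ is strictly concave on the segment, which contradicts the maximality of both endpoints. This proves (a).

### B. Regret

Play the vector probe for $N_0=\lceil(k+\ln T)^{1/3}T^{2/3}\rceil$ rounds. Orient each observed difference so that its first coordinate is positive. By (a), this gives independent samples $z+\mathbf n_i$.

The sets $\{x:\|v-x\|\le\eta,\ \|v+x\|^2>t\}$, indexed by $(v,\eta,t)$, have VC dimension $O(k)$. For a class of VC dimension $V$, empirical probabilities are uniformly accurate to $O(\sqrt{(V+\ln(1/\delta))/N_0})$ with probability $1-\delta$ [14]. With probability at least $1-1/T$, these errors and the norm of the mean of the $\mathbf n_i$ are all at most $\epsilon=C\sqrt{(k+\ln T)/N_0}$, for an absolute constant $C$. We may assume that $N_0\le T$ and $\epsilon\le\alpha_0/2$, since the bound is otherwise trivial.

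Integrating over $t$ shows that, for every strategy and threshold, the empirical values of $\mathsf{PA}$ and $\mathsf{PA}\cdot\mathsf{MSE}$ are accurate to $\epsilon$ and $O(\epsilon)$, respectively. Now center the sample and shift all offsets by the same vector. This preserves acceptance and changes the errors by $O(\epsilon)$. The curve $\tilde c_\eta$ of the centered sample therefore satisfies, for $\alpha\ge\alpha_0$,
$$c_\eta(\min\{\alpha+\epsilon,1\})-O(\epsilon)\le\tilde c_\eta(\alpha)\le c_\eta(\alpha-\epsilon)+O(\epsilon).$$
When $\alpha+\epsilon>1$, the left inequality uses that a strategy with $\mathsf{PA}=1$ is accepted at every point of the noise support.

Since $\mathsf Q_{\mathsf{DC}}$ is monotone and both it and $F_\eta$ are Lipschitz, $\mathsf Q_{\mathsf{DC}}(\tilde c_\eta(\alpha),\alpha)$ is within $\gamma=O(\epsilon)$ of $F_\eta(\alpha)$. Run Steps 4 and 5 of Algorithm 1 with this $\gamma$, with $\bar\ell=\max\{1,\ell\}$, and with $\hat\alpha$ clipped to $[\alpha_0,1]$. The argument of Section VII applies unchanged. Finally, $P(z)\ge\alpha_0$ bounds $\|z\|$, so each probing round costs $O(1)$. ∎

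## Appendix B: Discussion of Assumptions

### A. The Edge Condition

In place of A3, [5] assumes that each $F_\eta$ is Lipschitz. By Lemma 1, A3 implies this. The converse holds when $\mathsf Q_{\mathsf{DC}}$ is affine and strictly decreasing in $\mathsf{MSE}$, as in the experiments of [5].

To see this, note that $c_\eta$ is then $L_c$-Lipschitz for a known $L_c$. For $0<q\le1/2$, (4) gives
$$2qL_c\ge c_\eta(0)-c_\eta(2q)=\frac{D_*(2q)}{8q}\ge\frac{\sigma-x(q)}2.$$
For $q>1/2$, we have $\sigma-x(q)\le4q$. Thus (3) holds with $K=4\max\{1,L_c\}$. For these utilities, Theorem 3 needs no regularity beyond that assumed in [5].

### B. The Estimator and the Feedback

The works [1], [4], [5] take $\mathbf u$ uniform on $[-M,M]$ with $M$ large and use the minimum mean square estimator. Their curve is within $(\eta^2+4)(\eta+2)/M$ of (2); see [4, Eq. (6)]. We use the average directly, as [3] does.

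The lower bounds persist if the DC sees both reports, provided that $M\ge T^2$ and the thresholds are bounded by a constant. Give $\mathbf n_a$ a uniformly random sign, so that the sign of $\mathbf y_1-\mathbf y_2$ is uninformative. Conditioned on the noises, the average of the reports is within $O(1/M)$ of uniform in total variation. The extra observations thus change the attainable regret by $O(T^2/M)=O(1)$.

### C. Scope

The probe uses large thresholds. Its support is $[72,142]$ for all $K\le e^{25}$, and we have not optimized these constants.

Both lower bounds use the freedom to choose the metric in A2. In Theorem 1, $\mathsf U$ has one jump at a known location and is piecewise Lipschitz in the sense of [4]. In Theorem 4, the two good thresholds are isolated points of the metric space. We do not know whether a rate below $T^{2/3}$ is attainable when $d_z<1$ and the adversary's utility is smooth.

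## References

[1] H. Akbari Nodehi, V. R. Cadambe, and M. A. Maddah-Ali, "Game of coding: Beyond honest-majority assumptions," arXiv:2401.16643.

[2] H. Akbari Nodehi, V. R. Cadambe, and M. A. Maddah-Ali, "Game of coding: Coding theory in the presence of rational adversaries, motivated by decentralized machine learning," arXiv:2601.02313.

[3] H. Akbari Nodehi, P. Moradi, S. Mohajer, and M. A. Maddah-Ali, "Game of coding for vector-valued computations," arXiv:2602.04810.

[4] H. Akbari Nodehi, P. Moradi, and M. A. Maddah-Ali, "Game of coding with an unknown adversary," arXiv:2502.07109.

[5] H. Akbari Nodehi, P. Moradi, and M. A. Maddah-Ali, "Learning from acceptance: Cumulative regret in the game of coding," arXiv:2605.09754.

[6] R. Kleinberg, A. Slivkins, and E. Upfal, "Multi-armed bandits in metric spaces," in *Proc. ACM STOC*, 2008.

[7] L. Bordes, S. Mottelet, and P. Vandekerkhove, "Semiparametric estimation of a two-component mixture model," *Ann. Statist.*, vol. 34, 2006.

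[8] D. R. Hunter, S. Wang, and T. P. Hettmansperger, "Inference for mixtures of symmetric distributions," *Ann. Statist.*, vol. 35, 2007.

[9] R. B. Myerson, "Optimal auction design," *Math. Oper. Res.*, vol. 6, 1981.

[10] M. Braverman and S. Garg, "The role of randomness and noise in strategic classification," arXiv:2005.08377.

[11] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, 1990.

[12] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Regret minimization under partial monitoring," *Math. Oper. Res.*, vol. 31, 2006.

[13] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[14] M. Talagrand, "Sharper bounds for Gaussian and empirical processes," *Ann. Probab.*, vol. 22, 1994.
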